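# A sharp ceiling on overcapacity in power generation portfolios under exponential utility and log-concave fuel costs

Claude

*Autonomous unpublished manuscript*

## Abstract

When fuel prices can reverse the merit order, it may pay to install more capacity than peak demand. We ask how much of this overcapacity a risk-averse planner can ever want. Demand is deterministic, the planner has constant absolute risk aversion $A$, and the operating costs have a log-concave joint law with $d$-dimensional spreads. We prove that optimal overcapacity $X$ satisfies

$$\sum_{u=1}^{d+1}\frac{1}{1+AXk_u}\ \ge\ 1,$$

where $k_1,\dots,k_{d+1}$ are the $d+1$ lowest specific investment costs. The resulting ceiling holds for any number of technologies. Given $d$, it depends neither on the load curve nor on the means, volatilities or correlations of the costs. It is approached by highly volatile normal costs with a large constant load. Among smooth positive factor densities with all exponential moments, its validity characterizes log-concavity.

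For mean-variance preferences and normal costs, we find the sharp ceiling for two technologies. We also give an example with many technologies in which overcapacity persists as $A\to\infty$.

*Keywords: peak load pricing, fuel switch risk, overcapacity, risk aversion, log-concavity*

*JEL classification: C61, D81, L94, Q40*

## 1. Introduction

A power system with spare capacity can leave its most expensive plants idle, whichever these turn out to be. Spare capacity is thus an option on fuel price spreads, even when demand and plant availability are certain. At constant load and sufficiently high volatility, a risk-neutral planner may build every technology up to the full load.

Sunderkötter and Weber (2011) study this motive in a peak load pricing model with two technologies. Their objective is of mean-variance type and is motivated by exponential utility. In their numerical experiments, overcapacity falls as risk aversion rises. Volatility and risk aversion therefore pull in opposite directions, which raises the question of this article: *at a fixed level of risk aversion, how much overcapacity can fuel price risk justify?*

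Earlier work deals mainly with the composition of the portfolio and the direction in which risk aversion moves it. Sunderkötter and Weber (2009) treat many technologies under a fixed merit order, and Meunier (2014) treats two technologies with correlated marginal costs. Under demand risk, Van Mieghem (2007) shows that risk aversion can raise total investment in a resource network. Möbius et al. (2021) find numerically that risk-averse planners place a higher value on storage, interconnection and demand response. We know of no earlier bound on overcapacity that is independent of both volatility and system size.

We determine the best such bound for exponential utility and log-concave costs, a class that includes normal, truncated normal and uniform laws on convex sets. For two technologies it reads

$$X\le \frac{1}{A\sqrt{k_1k_2}}.$$

The proof combines two estimates of idle capacity. The first concerns a single technology and rests on the theorem of Prékopa (1973). The second concerns the whole fleet. It adapts a known principle: a log-concave Gibbs measure lies on average within "dimension times temperature" of its optimum (Kalai and Vempala, 2006; Bobkov and Madiman, 2011). The results also apply to other non-storable goods produced from alternative inputs.

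Section 2 sets up the model, derives the ceiling, and discusses its sharpness and the role of log-concavity. Section 3 turns to mean-variance preferences. Section 4 evaluates the bounds for German coal and gas plants, and Section 5 concludes. All propositions are proved in Appendix B.

## 2. Modelling optimal overcapacity under a random merit order

### 2.1. The dispatch problem

There are $n\ge2$ technologies, numbered so that their annualized specific investment costs satisfy $0<k_1\le\dots\le k_n$. The load duration curve $D:[0,T]\to\mathbb R_+$ is nonincreasing, and constant and step curves are allowed. Put

$$F(\kappa)=\int_0^T\min\{D(t),\kappa\}\,dt,\qquad Q_E=F(D(0))>0 .$$

A portfolio $K\in\mathbb R_+^n$ is *feasible* if its *overcapacity* $X(K)=\sum_uK_u-D(0)$ is nonnegative.

Once the operating costs $c\in\mathbb R^n$ are known, outputs $y_u(t)\in[0,K_u]$ with $\sum_u y_u(t)=D(t)$ are chosen at least cost. Dispatch follows the merit order, with ties broken by index. If $Q_u(K,c)$ is the energy produced by technology $u$, the operating cost is

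$$C(K,c)=Q(K,c)\cdot c=Q_E\max_uc_u-\int_{\min c}^{\max c}F\Big(\sum_{u:\,c_u\le s}K_u\Big)ds. \tag{1}$$

Since $F$ is concave and nondecreasing, $C$ is convex and nonincreasing in $K$. As a minimum of linear functions, $C$ is concave in $c$.

The *idle capacity* $I_u(K,c)=K_u-y_u(0)$ is never dispatched in state $c$. It satisfies $0\le I_u\le K_u$ and $\sum_uI_u=X(K)$. The dispatch of state $c'$ remains feasible when its idle capacity is removed, so

$$C(K,c)\le C\big(K-I(K,c'),c\big)\le Q(K,c')\cdot c\qquad\text{for all }c,c'. \tag{2}$$

### 2.2. The risk-adjusted investment problem

Capacities are chosen before the random cost vector $\tilde c$ is revealed. A planner with constant absolute risk aversion $A>0$ minimizes the certainty equivalent

$$L(K)=k\cdot K+\frac1A\log \mathbf E\,e^{AC(K,\tilde c)} \tag{3}$$

over feasible portfolios. We assume throughout that $\mathbf E\,e^{AQ_E\tilde c_u}<\infty$ for every $u$. Then $L$ is finite, continuous, convex and coercive. Let $K^*$ be any minimizer and $X^*=X(K^*)$.

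The law of $\tilde c$ is *log-concave* if it has a density $e^{-V}$ on the affine hull of its support, with $V$ convex and possibly infinite. Its *spread dimension* $d\le n-1$ is the dimension of the affine hull of the support of $(\tilde c_u-\tilde c_n)_{u\le n}$. For example, if all costs are affine in the prices of coal, gas and carbon, then $d\le3$ for any number of plant designs.

The *risk-adjusted measure* $\mathbf P^*$ has density proportional to $e^{AC(K^*,\tilde c)}$ with respect to $\mathbf P$. We write

$$\bar I_u=\mathbf E^*I_u(K^*,\tilde c),\qquad c^*=\mathbf E^*\tilde c .$$

### 2.3. Idle capacity in optimal portfolios

**Proposition 2.1** (Single technology). *If $\tilde c$ is log-concave, then for every $u$*

$$\bar I_u\le\frac{X^*}{1+AX^*k_u}. \tag{4}$$

In particular $k_u\bar I_u<1/A$. On risk-adjusted average, the idle capacity of any one technology costs less than the risk tolerance $1/A$.

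**Proposition 2.2** (Whole fleet). *If $\tilde c$ is log-concave with spread dimension $d$, then*

$$\sum_uk_u\bar I_u\le\frac dA . \tag{5}$$

*Moreover, $k\cdot K^*+C(K^*,c^*)\le k\cdot K+C(K,c^*)+d/A$ for every feasible $K$.*

Thus $K^*$ solves the deterministic peak load pricing problem at the risk-adjusted prices $c^*$ to within $d/A$, however likely reversals are.

### 2.4. The ceiling on overcapacity

Let $x_d\ge0$ be the unique solution of

$$\sum_{u=1}^{d+1}\frac1{1+x_dk_u}=1. \tag{6}$$

Then $x_0=0$, $x_1=1/\sqrt{k_1k_2}$, and in general $d/k_{d+1}\le x_d\le d/k_1$. The next two propositions are the main result.

**Proposition 2.3** (Ceiling). *If $\tilde c$ is log-concave with spread dimension $d$, then for every load curve, every minimizer of (3) satisfies*

$$X^*\le x_d/A. \tag{7}$$

**Proposition 2.4** (Sharpness). *Fix $A$, $k$ and $1\le d\le n-1$, and let the load be a constant $D\ge(d+1)x_d/A$. Let $\tilde c_1,\dots,\tilde c_{d+1}$ be independent $\mathcal N(\mu,\sigma^2)$, and let $\tilde c_u=\tilde c_1$ for $u>d+1$. Then $X^*\to x_d/A$ as $\sigma\to\infty$.*

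Hence, for every vector of investment costs, $x_d/A$ is the exact supremum of optimal overcapacity over all load curves and all log-concave laws of spread dimension $d$.

The economic reason is that spare capacity pays off when spreads are wide, and in doing so lowers the cost of those states. A risk-averse planner then gives them less weight. Extra volatility mainly enlarges payoffs that the planner already discounts.

### 2.5. The role of log-concavity

Some assumption on the law is needed. Take a constant load $D$, two technologies with $k_1=k_2$, and the equally likely cost vectors $(0,s)$ and $(s,0)$. By convexity there is a symmetric optimum $K_1=K_2=\kappa\le D$, and its total cost is $2k_1\kappa+sT(D-\kappa)$ in both states. If $sT>2k_1$, overcapacity $D$ is optimal for every $A$.

For smooth laws, any local failure of log-concavity can be turned into a violation of (7).

**Proposition 2.5** (Characterization). *Fix $A>0$. Let $\tilde\xi$ be a random vector with a positive $C^2$ density $f$ on $\mathbb R^d$ and an everywhere finite moment generating function. The following are equivalent:*

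*(i) $f$ is log-concave.*

*(ii) The ceiling (7) holds for all load curves, all investment costs and all cost vectors that are affine in $\tilde\xi$, each with its own spread dimension.*

## 3. Overcapacity under mean-variance preferences

Sunderkötter and Weber (2011) minimize

$$M(K)=k\cdot K+\mathbf E\,C(K,\tilde c)+\tfrac A2\operatorname{Var}C(K,\tilde c). \tag{8}$$

This equals (3) when $C$ is normally distributed. With reversals, $C$ is in general not normal even if $\tilde c$ is, so (8) needs a separate analysis.

### 3.1. Two technologies

Let $\tilde c$ be bivariate normal, and let $\tilde z=\tilde c_2-\tilde c_1$ have standard deviation $\sigma>0$ and mean $a\sigma$. With $\varphi$ and $\Phi$ the standard normal density and distribution function, put

$$p=\Phi(a),\qquad \bar k=(1-p)k_1+pk_2,\qquad J(a)=\int_0^1\sqrt{\frac{1-r}{1+r}}\;e^{a^2r/(1+r)}\,dr .$$

Here $\bar k$ is the expected investment cost of the technology that comes last in the merit order.

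**Proposition 3.1** (Mean-variance ceiling). *In this setting, for every load curve, every minimizer of (8) satisfies*

$$X\le\frac1{4J(a)A\bar k}\le\frac{1}{(2\pi-4)Ak_1}. \tag{9}$$

*For all $A$, $k$ and $a$, the first bound is attained by a constant load and a suitable normal law.*

### 3.2. Many technologies

**Proposition 3.2** (Persistent overcapacity). *There are a number $n$, a normal law on $\mathbb R^n$, a two-level load curve and a constant $X_0>0$ with the following property. For any investment costs and all sufficiently large $A$, every minimizer of (8) has overcapacity at least $X_0$.*

For the same data, Proposition 2.3 forces overcapacity to zero as $A\to\infty$ under exponential utility. The two criteria can therefore disagree qualitatively even with normal costs.

## 4. Application: coal and CCGT technologies in Germany

We use the calibration of Sunderkötter and Weber (2011). Annualized investment costs are $k_1=78.442$ €/kW for combined cycle gas turbines (CCGT) and $k_2=179.905$ €/kW for hard coal. Peak demand is 78.3 GW. With this numbering, $p$ is the probability of a reversal. Table 1 evaluates the ceilings at $A=10^{-9}$ per euro, the largest finite value in their study.

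*Table 1: Ceilings on optimal overcapacity (rounded).*

| Criterion | Law of operating costs | Ceiling | Share of peak |
|---|---|---|---|
| Exponential utility | any log-concave | 8.4 GW | 11% |
| Mean-variance | any normal | 5.6 GW | 7% |
| Mean-variance | normal, $p=0.238$ (random walk) | 3.8 GW | 5% |
| Mean-variance | normal, $p=0.0383$ (mean reversion) | 2.2 GW | 3% |

That study leaves open whether the cost spread is a random walk or mean-reverting. The first two rows hold in either case and need no estimate of volatility. All ceilings scale with $1/A$. At $A=10^{-10}$ the first already exceeds peak demand and is uninformative.

## 5. Concluding remarks

Under exponential utility and log-concave costs, risk tolerance, investment costs and the spread dimension alone set a limit to overcapacity. Within this model, a larger fuel-switching reserve requires a cost law that is not log-concave, such as one with distinct price regimes. Higher volatility is not enough.

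The results do not cover lognormal prices, or reserves held against outages and uncertain demand. They bound overcapacity but do not show that it is monotone in $A$. For mean-variance preferences, we have not determined the smallest $n$ for which Proposition 3.2 holds.

## Appendix A. Symbols and model notation

| Symbol | Meaning |
|---|---|
| $K_u$, $k_u$, $c_u$ | Capacity, specific investment cost and operating cost of technology $u$ |
| $Q_u$, $I_u$ | Energy produced by, and idle capacity of, technology $u$ |
| $D(t)$, $Q_E$ | Load duration curve and total energy demand |
| $X$, $d$, $A$ | Overcapacity, spread dimension and absolute risk aversion |
| $L$, $M$ | Exponential utility and mean-variance objectives |
| $\mathbf P^*$, $\mathbf E^*$ | Risk-adjusted measure and expectation |

## Appendix B. Mathematical appendix

We use the theorem of Prékopa (1973): if $g(\theta,c)$ is jointly log-concave, then $\int g(\theta,c)\,dc$ is log-concave in $\theta$. It implies that affine images of log-concave laws are log-concave.

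If $\tilde c$ is log-concave under $\mathbf P$, it is also log-concave under $\mathbf P^*$, because $C$ is concave in $c$. In particular, it has finite moments under $\mathbf P^*$.

### Appendix B.1. Idle capacity of a single technology

We first show that every feasible $K$ satisfies

$$\mathbf E^*\big[C(K,\tilde c)-C(K^*,\tilde c)\big]\ \ge\ k\cdot(K^*-K). \tag{B.1}$$

Let $\Delta$ be the expression in brackets. For $0<s\le1$, optimality of $K^*$ and convexity of $C$ in $K$ give

$$0\le L\big(K^*+s(K-K^*)\big)-L(K^*)\le s\,k\cdot(K-K^*)+\tfrac1A\log\mathbf E^*e^{As\Delta}.$$

Both $\Delta$ and $e^{A\Delta}$ are $\mathbf P^*$-integrable. Dividing by $s$ and letting $s\downarrow0$ proves (B.1).

*Proof of Proposition 2.1.* We may assume $\bar I_u>0$, so that $\kappa=\min\{K_u^*,X^*\}>0$. Let $e_u$ be the $u$-th unit vector. For $0\le v\le\kappa$ put

$$\Delta(v,c)=C(K^*-ve_u,c)-C(K^*,c)\ge0,\qquad r(c)=\lim_{v\downarrow0}\Delta(v,c)/v .$$

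Convexity gives $\Delta(v,c)\ge v\,r(c)$. By (1), $\Delta(v,c)/v\le T(\max c-\min c)$. Hence (B.1) and dominated convergence yield $\mathbf E^*r\ge k_u$.

Suppose that, after seeing $c$, the planner could lease out up to $\kappa$ units of technology $u$ at a price $\theta\ge0$. The net operating cost would be

$$C^\theta(c)=\min_{0\le v\le\kappa}\big[C(K^*-ve_u,c)-\theta v\big].$$

This is jointly concave in $(\theta,c)$. By Prékopa's theorem,

$$\psi(\theta)=\frac{\mathbf E\,e^{AC^\theta(\tilde c)}}{\mathbf E\,e^{AC(K^*,\tilde c)}}=\mathbf E^*e^{A[C^\theta(\tilde c)-C(K^*,\tilde c)]}$$

is log-concave, and $\psi(0)=1$. We also have

$$-\kappa\,(\theta-r(c))_+\ \le\ C^\theta(c)-C(K^*,c)\ \le\ -\theta I_u(K^*,c). \tag{B.2}$$

The left inequality follows from $\Delta\ge vr$. The right one follows from the choice $v=I_u\le\kappa$, for which $\Delta=0$.

For $0<s\le\theta$, log-concavity and the right inequality give

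$$\frac{\log\psi(\theta)}{\theta}\le\frac{\log\psi(s)}s\le\frac{\log\mathbf E^*e^{-AsI_u}}{s}.$$

Letting $s\downarrow0$ shows that $\psi(\theta)\le e^{-A\theta\bar I_u}$. The left inequality in (B.2) now gives

$$\mathbf E^*r+\frac1{A\kappa}=\mathbf E^*\!\int_0^\infty e^{-A\kappa(\theta-r)_+}d\theta\le\int_0^\infty\psi(\theta)\,d\theta\le\frac1{A\bar I_u}.$$

Therefore $1/\bar I_u\ge Ak_u+1/X^*$, which is (4). ∎

### Appendix B.2. Idle capacity of the fleet and the ceiling

*Proof of Proposition 2.2.* Write $C(c)=C(K^*,c)$, $Q(c)=Q(K^*,c)$ and $\bar Q=\mathbf E^*Q(\tilde c)$. We claim that

$$\bar Q\cdot c^*-\mathbf E^*C(\tilde c)\le d/A. \tag{B.3}$$

Put $z=c-c_n\mathbf 1$ and $\bar z=\mathbf E^*\tilde z$. Then $Q(c)=Q(z)$ and $C(c)=Q_Ec_n+C(z)$. The left side of (B.3) therefore equals $\mathbf E^*[Q(\tilde z)\cdot(\bar z-\tilde z)]$, which is zero if $d=0$.

Let $d\ge1$. The probability measure proportional to $e^{AQ_E\tilde c_n}\mathbf P$ is log-concave and equivalent to $\mathbf P$. Under it, $\tilde z$ has a density $e^{-U}$, with $U$ convex, on a $d$-dimensional affine space $H$. Under $\mathbf P^*$, the density of $\tilde z$ is thus $g\propto e^{AC-U}$. Its mean $\bar z$ lies in the interior of $\{U<\infty\}$ relative to $H$, so $U$ has a subgradient $\gamma$ there.

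For $0<s<1$ put $z_s=z+s(\bar z-z)$. Wherever $g(z)>0$, convexity gives

$$U(z)-U(z_s)\ge s\,\big(U(z)-U(\bar z)\big)\ge s\,\gamma\cdot(z-\bar z).$$

The last term has mean zero under $\mathbf P^*$. By Jensen's inequality,

$$\exp\big(A\,\mathbf E^*[C(\tilde z_s)-C(\tilde z)]\big)\le\mathbf E^*\frac{g(\tilde z_s)}{g(\tilde z)}\le\int_Hg(z_s)\,dz=(1-s)^{-d}.$$

The function $C$ is Lipschitz and piecewise linear, and $Q(z)$ is a supergradient at $z$. For almost every $z\in H$, its derivative in the direction $\bar z-z$ is therefore $Q(z)\cdot(\bar z-z)$. Take logarithms, divide by $s$ and let $s\downarrow0$. Dominated convergence proves (B.3).

Now fix $c'$ and apply (B.1) to $K=K^*-I(K^*,c')$. By (2),

$$k\cdot I(K^*,c')\le Q(c')\cdot c^*-\mathbf E^*C(\tilde c).$$

Averaging over $c'$ under $\mathbf P^*$ and using (B.3) gives (5).

Finally, (2) implies $C(c^*)\le\bar Q\cdot c^*$. Applying (B.3), (B.1) and concavity in turn gives

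$$k\cdot K^*+C(c^*)-\tfrac dA\le k\cdot K^*+\mathbf E^*C(\tilde c)\le k\cdot K+\mathbf E^*C(K,\tilde c)\le k\cdot K+C(K,c^*).\qquad∎$$

*Proof of Proposition 2.3.* Assume $X^*>0$ and put

$$b_u=\frac1{1+AX^*k_u},\qquad w_u=\frac{\bar I_u}{X^*b_u}.$$

By (4), $0\le w_u\le1$. Since $\sum_u\bar I_u=X^*$, (5) gives $\sum_uw_u=1+A\sum_uk_u\bar I_u\le d+1$. As $b_1\ge\dots\ge b_n>0$, it follows that

$$1=\sum_{u=1}^nw_ub_u\le\sum_{u=1}^{d+1}b_u .$$

Comparison with (6) gives $AX^*\le x_d$. ∎

### Appendix B.3. Sharpness of the ceiling

Consider $m=d+1$ technologies and a constant load $D$. Write $K_u=D/m+v_u$ with $v_u>0$, so that $X=\sum_uv_u$. Put $\rho_u(c)=\max c-c_u$ and $H_0=\{z\in\mathbb R^m:\sum_uz_u=0\}$. If $X\le\min_uK_u$, only the dearest technology has idle capacity. In that case

$$C(K,c)=T\,(K\cdot c-X\max c)=T\Big(\frac Dm\sum_uc_u-v\cdot\rho(c)\Big). \tag{B.4}$$

*Proof of Proposition 2.4.* Moving capacity from a technology $u>m$ to technology 1 changes neither $C$ nor $X$ and does not raise investment costs. We may therefore take $n=m$.

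Let $X^\circ=x_d/A$ and $v^\circ_u=X^\circ/(1+x_dk_u)$. By (6), $\sum_uv_u^\circ=X^\circ\le D/m$, so (B.4) holds near $v^\circ$. The sum $\sum_u\tilde c_u$ is independent of $\rho(\tilde c)$. Up to an additive constant depending on $\sigma$, the objective near $v^\circ$ is therefore

$$k\cdot v+\frac1A\log\int_{H_0}\exp\Big(-AT\,v\cdot\rho(z)-\frac{|z|^2}{2\sigma^2}\Big)dz .$$

On the cone where $z_j$ is the largest entry, $(\rho_u)_{u\ne j}$ are linear coordinates ranging over $\mathbb R_+^d$. By symmetry, their Jacobian does not depend on $j$. As $\sigma\to\infty$, the integral thus increases to a constant multiple of $\sum_j\prod_{u\ne j}v_u^{-1}=X/\prod_uv_u$. Up to constants, $L$ converges pointwise to

$$L_\infty(v)=k\cdot v+\frac1A\Big(\log X-\sum_u\log v_u\Big).$$

The gradient of $L_\infty$ vanishes at $v^\circ$. Its Hessian is positive definite, because for $h\neq0$

$$\Big(\sum_u h_u\Big)^2\le\sum_u v_u^2\,\sum_u \frac{h_u^2}{v_u^2}<X^2\sum_u \frac{h_u^2}{v_u^2}.$$

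Pointwise convergence of convex functions is locally uniform. For any small ball around $v^\circ$ and all large $\sigma$, $L$ is therefore larger on the boundary than at the centre. Since $L$ is convex, all its minimizers lie in the ball. Hence $X^*\to X^\circ$. ∎

### Appendix B.4. Necessity of log-concavity

*Proof of Proposition 2.5.* Proposition 2.3 shows that (i) implies (ii). Suppose that (i) fails, so that $\nabla^2\log f(\xi_0)$ has a positive eigenvalue at some point $\xi_0$. We keep the notation of Appendix B.3.

Let $Z$ have density proportional to $e^{-\max z}$ on $H_0$. By permutation symmetry, its second moment matrix is a multiple of the identity on $H_0$. Choose an invertible linear map $B:H_0\to\mathbb R^d$ that stretches the positive eigendirection enough for

$$q(z)=\tfrac12(Bz)^\top\nabla^2\log f(\xi_0)\,Bz$$

to have positive trace. Then $\mathbf E\,q(Z)>0$. Put

$$\ell(z)=\nabla\log f(\xi_0)\cdot Bz,\qquad g(z)=e^{-\ell(z)}f(\xi_0+Bz)/f(\xi_0).$$

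The function $g$ is integrable, and $g(z)=1+q(z)+o(|z|^2)$ near zero.

For $x>0$, take $T=1$, the constant load $D=mx/A$, and the costs

$$\tilde c=\tilde z-\frac{\ell(\tilde z)}{AD}\mathbf 1,\qquad\tilde z=B^{-1}(\tilde\xi-\xi_0).$$

These have spread dimension $d$. The portfolio with $v_u=x/(Am)$ has overcapacity $x/A$. By (B.4), its tilted density of $\tilde z$ is proportional to $g(z)e^{-x\max z}$. Define $k_u>0$ as the mean of $\rho_u$ under this density. Then the gradient of the convex function $L$ vanishes, so the portfolio is optimal.

Rescaling gives, as $x\to\infty$,

$$xk_u=\frac{\mathbf E[\rho_u(Z)\,g(Z/x)]}{\mathbf E\,g(Z/x)}=\mathbf E\rho_u(Z)+\frac{\operatorname{Cov}(\rho_u(Z),q(Z))}{x^2}+o(x^{-2}).$$

Here dominated convergence applies on $\{|Z|\le x\}$. The complement contributes an exponentially small amount, since $g$ is integrable and $\max z\ge|z|/m$ on $H_0$.

By polar coordinates, $S=\max Z$ has the gamma law of shape $d$ and is independent of $Z/S$. Also $\sum_u\rho_u(Z)=mS$. Hence $\mathbf E\rho_u(Z)=d$, and $\mathbf ES^3=(d+2)\mathbf ES^2$ gives $\operatorname{Cov}(S,q(Z))=2\,\mathbf E\,q(Z)$. It follows that

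$$\sum_{u=1}^m\frac1{1+xk_u}=1-\frac{2\,\mathbf E\,q(Z)}{mx^2}+o(x^{-2}).$$

For large $x$ this is less than one. Thus $x>x_d$, and (ii) fails. ∎

### Appendix B.5. The mean-variance problem with two technologies

*Proof of Proposition 3.1.* Put $h=z_+-pz=(1-p)z_++pz_-$ and $b=F(K_1)+F(K_2)-Q_E$. Then

$$C=Q_Ec_2-F(K_1)z_++\big(Q_E-F(K_2)\big)z_-=(\text{linear in }c)-bh .$$

By Gaussian integration by parts, $\tilde h$ is uncorrelated with every linear function of $\tilde c$. Moreover, $\mathbf E\tilde h=\sigma\varphi(a)$ and $\operatorname{Var}\tilde h=\sigma^2\nu$, where $\nu=\operatorname{Var}(\tilde z_+/\sigma)-p^2$.

To compute $\nu$, let $\Psi(r)=\mathbf E[(N+a)_+(N'+a)_+]$ for standard normal $N,N'$ with correlation $r$. Differentiating in $r$ differentiates both factors (Price, 1958). Hence $\Psi'(0)=p^2$, and $\Psi''(r)$ is the joint density at $(-a,-a)$. Taylor's formula gives

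$$\nu=\Psi(1)-\Psi(0)-\Psi'(0)=\int_0^1(1-r)\frac{e^{-a^2/(1+r)}}{2\pi\sqrt{1-r^2}}\,dr=\varphi(a)^2J(a).$$

Let $K$ be optimal with $X>0$. Capacity above $D(0)$ in one technology is useless, so $K_u\le D(0)$ for both technologies, and hence $K_u\ge X$. Let $R_u\ge0$ be the left derivative of $F$ at $K_u$. Either capacity can be reduced, so optimality requires

$$k_1\le R_1\big(\mathbf E\tilde z_++A\operatorname{Cov}(C,\tilde z_+)\big),\qquad k_2\le R_2\big(\mathbf E\tilde z_-+A\operatorname{Cov}(C,\tilde z_-)\big). \tag{B.5}$$

Both brackets are therefore positive, and each $R_u$ may be replaced by $R=\max\{R_1,R_2\}$.

Since $F$ is concave with $F(0)=0$, it is subadditive, so $Q_E\le F(K_1-X)+F(K_2)$. Thus $b\ge F(K_1)-F(K_1-X)\ge XR_1$, and by symmetry $b\ge XR$. Adding the inequalities (B.5) with weights $1-p$ and $p$ gives

$$\bar k\le R\big(\sigma\varphi(a)-Ab\sigma^2\nu\big)\le\varphi(a)R\sigma-AX\nu(R\sigma)^2\le\frac{\varphi(a)^2}{4AX\nu}. \tag{B.6}$$

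This proves (9), because $J(a)\ge J(0)=\pi/2-1$ and $\bar k\ge k_1$.

For attainment, let $X$ equal the first bound in (9). Take $T=1$, a constant load $D>X$, capacities $K_1=K_2=(D+X)/2$ and $\sigma=2\bar k/\varphi(a)$. Then $R_1=R_2=1$, $b=X$, and (B.6) holds with equality throughout.

Set $\tilde c_2=\gamma\tilde z$ and $\tilde c_1=(\gamma-1)\tilde z$. The covariance $\operatorname{Cov}(C,\tilde z_+)$ is affine in $\gamma$ with slope $Dp\sigma^2>0$. We can thus choose $\gamma$ to make the first condition in (B.5) an equality, and the second is then an equality too. All minimizers lie in $\{K_u\le D\}$, where $M$ is a convex quadratic. The stationary point $K$ is therefore optimal. ∎

### Appendix B.6. The mean-variance problem with many technologies

*Proof of Proposition 3.2.* Let $D=2$ on $[0,1]$ and $D=1$ on $(1,2]$, so that $Q_E=3$. Let $\varepsilon_1,\dots,\varepsilon_N,Z,W$ be independent standard normal variables. There are $N$ ordinary technologies and two twins, with costs

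$$\tilde c_j=\varepsilon_j+W/\eta,\qquad\tilde c_\pm=\pm\sigma Z-\eta\theta W+W/\eta .$$

Here $\theta=\sigma^2/1296$. The parameters $\sigma\in(0,1]$, $N$ and $\eta>0$ will be chosen in this order.

Let $C_\eta$ be the operating cost with the common term $W/\eta$ removed, and let $S_\eta$ be the expected energy produced by the twins. Both are also defined at $\eta=0$. Gaussian integration by parts gives $\operatorname{Cov}(W,C_\eta)=-\eta\theta S_\eta$. Hence

$$\operatorname{Var}C=9/\eta^2+\operatorname{Var}C_\eta-6\theta S_\eta. \tag{B.7}$$

*Step 1: portfolios without overcapacity.* Let $\sum_uK_u=2$. Put $s=K_++K_-$, $\delta=K_+-K_-$ and $\omega=(\operatorname{Var}C_0)^{1/2}$. All capacity runs at high load, and the cheaper half runs at low load. With $c=(\varepsilon,\sigma Z,-\sigma Z)$ this gives

$$C_0=\tfrac32K\cdot c-\tfrac12\min_{t\in\mathbb R}\sum_uK_u|c_u-t| .$$

The first term is odd in $c$ and the second is even, so they are uncorrelated. Therefore

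$$\sum_{j=1}^NK_j^2+\sigma^2\delta^2\le\tfrac49\omega^2. \tag{B.8}$$

Write the ordinary capacity with negative cost as $1-s/2+\beta$. Then $\beta$ is centred and independent of $Z$, with variance $\frac14\sum_jK_j^2$. By (B.8), $\mathbf E|\beta|\le\omega/3$ and $\sigma|\delta|\le2\omega/3$.

At low load, the cheaper twin has negative cost and produces at least $s/2-|\delta|/2-\beta_+$. The dearer twin has positive cost and produces at most $|\delta|/2+\beta_-$. The high-load outputs are deterministic. Integration by parts therefore gives

$$\sqrt2\,\omega\ge-\operatorname{Cov}(C_0,Z^2)=-\sigma\,\mathbf E[Z(Q_+-Q_-)]\ge\sigma\sqrt{2/\pi}\,\Big(\frac s2-|\delta|-\mathbf E|\beta|\Big).$$

Thus $\sigma s/2\le(1+\sqrt\pi)\,\omega$, and so $\omega\ge\sigma s/6$. Since $S_\eta\le2s$ for every $\eta$,

$$\operatorname{Var}C_0-6\theta S_\eta\ge\frac{\sigma^2s^2}{36}-12\theta s\ge-\frac{1296\,\theta^2}{\sigma^2}=-\theta. \tag{B.9}$$

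*Step 2: a portfolio with overcapacity.* Let $K^\circ$ have $K_j=5/(2N)$ and $K_\pm=1/4$, and take $\eta=0$. Consider the event that the ordinary capacity with cost below $-\sigma|Z|$ is at least $1$, and that with cost below $\sigma|Z|$ is at most $3/2$. On this event both twins are off at low load and fully used at high load, so $Q_+=Q_-=1/4$.

Let $\alpha$ be the probability that the event fails. By the law of large numbers, $\alpha\to\mathbf P(\Phi(\sigma|Z|)>3/5)$ as $N\to\infty$. This limit tends to zero with $\sigma$.

We have $S_0\ge(1-\alpha)/2$. The Gaussian Poincaré inequality $\operatorname{Var}G\le\mathbf E|\nabla G|^2$ gives

$$\operatorname{Var}C_0\le\sum_j\mathbf EQ_j^2+\sigma^2\,\mathbf E(Q_+-Q_-)^2\le\frac{25}N+\frac{\sigma^2\alpha}4 .$$

Choosing $\sigma$ small and then $N$ large, we obtain

$$\operatorname{Var}C_0-6\theta S_0\le-2\theta\qquad\text{at }K^\circ. \tag{B.10}$$

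*Step 3: comparison.* For every feasible portfolio, $|C_\eta-C_0|\le3\eta\theta|W|$ and $|C_0|\le3\max_u|c_u|$. Hence $\operatorname{Var}C_\eta\to\operatorname{Var}C_0$ uniformly in $K$ as $\eta\to0$. Ties have probability zero, so $S_\eta\to S_0$ at $K^\circ$.

By (B.7), (B.9) and (B.10), we can fix $\eta$ so that $K^\circ$ has strictly smaller variance than every portfolio with $X=0$. Continuity and compactness then give $X_0,\zeta>0$ such that

$$\operatorname{Var}C(K,\tilde c)\ge\operatorname{Var}C(K^\circ,\tilde c)+\zeta\qquad\text{whenever }0\le X(K)\le X_0 .$$

Since $k\cdot K+\mathbf EC(K,\tilde c)$ is bounded below, none of these portfolios minimizes (8) once $A$ is large. ∎
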